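# Optimal Complexity Guarantee for Inexact Constrained Riemannian Optimization without Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the curvature-free complexity of constrained nonconvex Riemannian optimization with a projection oracle. An $\varepsilon$-stationary point can be found in $O(\varepsilon^{-2})$ steps if there is no constraint or if the space is Euclidean. We show that when both constraints and curvature are present, the optimal order is $\varepsilon^{-3}$.

The upper bound is attained by projected or proximal Riemannian gradient descent on every complete manifold, with any closed constraint and any lower semicontinuous regularizer. Gradients, retractions and subproblems may all carry non-summable errors. The matching lower bound holds for all randomized algorithms, with exact projections onto geodesically convex sets in one fixed three-dimensional Hadamard manifold.

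For well-conditioned strongly convex objectives, the optimal curvature-free error after $N$ steps is of order $N^{-2}$, so no curvature-free linear rate exists. On symmetric spaces, by contrast, the Euclidean rates hold with absolute constants.

## 1. Introduction

We study the problem

$$\min_{\theta\in\mathcal M}\ \big(f(\theta):=\varphi(\theta)+\psi(\theta)\big),\tag{1}$$

where $\mathcal M$ is a complete Riemannian manifold, $\varphi$ is smooth, and $\psi:\mathcal M\to\mathbb R\cup\{\infty\}$ is lower semicontinuous. A closed constraint set $\Theta$ is imposed by adding its indicator $\iota_\Theta$ to $\psi$. Throughout, $L$ bounds the Hessian of $\varphi$, $G$ bounds its gradient on the feasible set, and $F$ bounds the initial objective gap.

**Motivation: two ways to enforce a constraint.** Let $\psi=\iota_\Theta$. One approach is to lift $\Theta$ to the tangent space, minimize a surrogate there, and retract:

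$$V_n\in\operatorname*{arg\,min}_{u:\ \operatorname{Exp}_{\theta_{n-1}}(u)\in\Theta}\ \langle\operatorname{grad}\varphi(\theta_{n-1}),u\rangle+\tfrac L2\|u\|^2,\qquad \theta_n=\operatorname{Exp}_{\theta_{n-1}}(V_n).\tag{2}$$

This is the basic instance of tangential block majorization-minimization (tBMM). Li, Balzano, Needell and Lyu [1] give an $O(\varepsilon^{-2})$ bound for tBMM with inexactly solved subproblems. Their assumptions include convexity of the lifted sets, a lower bound on the injectivity radius, and summability of the errors.

The other approach is to retract first and then take a nearest feasible point:

$$\textbf{(Projected RGD)}\qquad\theta_n\in\operatorname{Proj}_\Theta\Big(\operatorname{Exp}_{\theta_{n-1}}\big(-\lambda\operatorname{grad}\varphi(\theta_{n-1})\big)\Big).\tag{3}$$

In Euclidean space, (2) and (3) coincide for $\lambda=1/L$. On a manifold, known stationarity guarantees for (3) deteriorate with the curvature, although the guarantee for unconstrained Riemannian gradient descent (RGD) does not. We therefore ask: *does constrained Riemannian optimization have a complexity bound that is independent of the geometry, and what is the best such bound?* The following consequence of Theorems 3.1 and 3.2 answers both questions.

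**Corollary 1.1 (Optimal curvature-free complexity).** *There is an absolute constant $c>0$ such that the following holds for $\varepsilon\le cG$ and $\varepsilon^3\le cLGF$. Over all complete manifolds and closed constraint sets, the number of projections needed to find an $\varepsilon$-stationary point is, up to absolute constants,*

$$\frac{LGF}{\varepsilon^3}.$$

*Projected RGD attains this bound. No randomized algorithm improves on it, even for geodesically convex sets in a three-dimensional Hadamard manifold.*

**The source of the exponent three.** The Euclidean analysis of (3) completes a square. We prove that the square can be completed on every manifold, up to an additive error of order $\lambda^3L^2G^2$. One step gains about $\lambda\varepsilon^2$, so the step size should be about $\varepsilon/(LG)$.

For the lower bound, we hide a thin convex tube in a manifold that branches like a tree. The branching occurs across convex surfaces to which $\operatorname{grad}\varphi$ is tangent, so it does not affect the smoothness of $\varphi$. Each projection reveals, on average, only a length $O(\varepsilon^2/(LG))$ of the tube.

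### 1.1 Related Works

Without constraints, RGD has complexity $O(\varepsilon^{-2})$ [2], which is optimal already in Euclidean space [3]. Tangent-space subproblems for nonsmooth or constrained problems are studied in [1, 4, 5].

For metric projections, suppose that the sectional curvature has absolute value at most $K$, and put

$$\zeta:=1+G\sqrt K/L.$$

The closest earlier results are the following.

- Martínez-Rubio, Roux, Criscitiello and Pokutta [6, Prop. 6] prove an $O(\zeta\frac L\mu\log\frac1\varepsilon)$ bound for (3) with $\mu$-strongly convex objectives on Hadamard manifolds.
- Bergmann, Jasa, John and Pfeffer [7, Thm. 4.9] analyze the exact form of Algorithm 1 below. They obtain $O(\varepsilon^{-2})$ under bounded curvature, with a curvature-dependent constant.
- Ferreira, Gonçalves, González and Louzeiro [8] obtain an $O(\varepsilon^{-2})$ bound for making the *step length* small on Hadamard manifolds. Our lower bound shows that a short step does not certify stationarity uniformly in the curvature.

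Hamilton and Moitra [9] and Criscitiello and Boumal [10, 11] use negative curvature to hide the minimizer of an unknown objective. We borrow the idea of hiding information among diverging geodesics. In our construction the objective is known and may have bounded condition number, and only the constraint is hidden.

### 1.2 Our Contributions

**(1)** (Iteration complexity) We prove an $O(LGF\varepsilon^{-3})$ bound with no assumption on curvature, injectivity radius, compactness or convexity. See Theorem 3.1.

**(2)** (Robustness) The bound survives errors that do not decay. See (A2).

**(3)** (Optimality) We prove a lower bound that matches in all four parameters. See Theorem 3.2.

**(4)** (Strong convexity) We find the optimal curvature-free rate for well-conditioned problems, and show that a polynomial dependence on $\zeta$ in [6] is necessary. See Theorem 3.3.

**(5)** (Symmetric spaces) For globally smooth objectives on these spaces, we remove the factor $\zeta$. See Theorem 3.4.

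### 1.3 Preliminaries and Notations

Manifolds are connected and finite-dimensional. We write $d$ for the distance and $R$ for the curvature tensor. A *Hadamard manifold* is complete, simply connected and nonpositively curved. A set is *convex* if any two of its points are joined by a minimizing geodesic inside it. In a Hadamard manifold, the projection onto a closed convex set is unique. The letters $c$ and $C$, and the constants in $O(\cdot)$, are absolute.

## 2. Algorithm

For $z\in\mathcal M$ and $\lambda>0$, write

$$P_z(\theta):=\psi(\theta)+\frac{d(\theta,z)^2}{2\lambda}.$$

**Algorithm 1 (Inexact proximal RGD).** Given $\theta_0\in\operatorname{dom}\psi$ and $\lambda>0$, for $n=1,\dots,N$:

1. Compute an approximation $g_n$ of $\operatorname{grad}\varphi(\theta_{n-1})$.
2. Compute an approximation $z_n\in\mathcal M$ of $\operatorname{Exp}_{\theta_{n-1}}(-\lambda g_n)$.
3. Compute an approximate minimizer $\theta_n$ of $P_{z_n}$.

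As in [1], the error in the last step is measured by the *optimality gap*

$$\Delta_n:=P_{z_n}(\theta_n)-\inf P_{z_n}.$$

With exact steps and $\psi=\iota_\Theta$, Algorithm 1 is (3).

## 3. Statement of Results

### 3.1 Optimality and Complexity Measures

The *slope* of $f$ at $\theta\in\operatorname{dom}\psi$ is

$$|\nabla f|(\theta):=\limsup_{\theta'\to\theta}\frac{(f(\theta)-f(\theta'))_+}{d(\theta,\theta')}.$$

We call $\theta$ *$\varepsilon$-stationary* if $|\nabla f|(\theta)\le\varepsilon$. For $\psi=0$ the slope is $\|\operatorname{grad}\varphi\|$. For a convex constraint it is the distance from $-\operatorname{grad}\varphi$ to the normal cone.

For a convex set $\Theta$ in a Hadamard manifold, we also use

$$\Gamma_r(\theta):=\frac1r\sup\big\{-\langle\operatorname{grad}\varphi(\theta),u\rangle:\ \|u\|\le r,\ \operatorname{Exp}_\theta u\in\Theta\big\}\ \le\ |\nabla f|(\theta).$$

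In this setting the measure of [1] is $\Gamma_1$. Our upper bounds control the slope, and our lower bound also holds for the weaker measure $\Gamma_r$.

A *projection algorithm* is a possibly randomized procedure that knows $\mathcal M$, $\varphi$ and $\theta_0$ completely and has unlimited computing power. It learns about $\Theta$ only by choosing points $z\in\mathcal M$ and receiving the exact value of $\operatorname{Proj}_\Theta(z)$. Its cost is the maximal number of such queries.

### 3.2 Statement of Results

**(A1)** (Objective) The manifold $\mathcal M$ is complete and $\psi$ is lower semicontinuous. The function $\varphi$ is $C^2$, with $\|\operatorname{Hess}\varphi\|\le L$ on $\mathcal M$ and $\|\operatorname{grad}\varphi\|\le G$ on $\operatorname{dom}\psi$. With $f^*:=\inf f$, we have $f(\theta_0)-f^*\le F$. Here $L,G,F>0$.

**(A2)** (Inexact computation) There are $\delta>0$ and $S\ge0$ such that, for all $n\ge1$,

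$$\|g_n-\operatorname{grad}\varphi(\theta_{n-1})\|\le\delta,\qquad d\big(z_n,\operatorname{Exp}_{\theta_{n-1}}(-\lambda g_n)\big)\le\lambda\delta,\qquad\sum_{k=1}^n\Delta_k\le S+n\lambda\delta^2.$$

**Theorem 3.1 (Upper bound).** *Let $0<\varepsilon\le G$. Suppose (A1) and (A2) hold with $\delta=\varepsilon/200$ and $\lambda=\delta/(LG)$. If*

$$N\ge5\cdot10^4\,\frac{LG(F+S)}{\varepsilon^3},$$

*then some $\theta_n$ with $n\le N$ lies within distance $\lambda\varepsilon/4$ of an $\varepsilon$-stationary point. If all the gaps $\Delta_k$ vanish, this $\theta_n$ is itself $\varepsilon$-stationary.*

**Theorem 3.2 (Lower bound).** *For all $L,G>0$ there is a three-dimensional Hadamard manifold $\mathcal M$ with the following property. For all $0<\varepsilon\le cG$ and $F>0$, there are*

- *a smooth $\varphi$ with $\|\operatorname{grad}\varphi\|\le G$ and $\|\operatorname{Hess}\varphi\|\le L$ on $\mathcal M$, and*
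- *a point $\theta_0$ and finitely many compact convex sets $\Theta_s\ni\theta_0$, with smooth boundary and $\varphi(\theta_0)-\min_{\Theta_s}\varphi\le F$,*

*such that any projection algorithm that finds an $\varepsilon$-stationary point with probability at least $1/2$, for uniformly random $s$, has cost at least*

$$c\,\frac{LGF}{\varepsilon^3}-1.$$

*The same holds for finding $\theta\in\Theta_s$ with $\Gamma_r(\theta)\le\varepsilon$, for any $0<r\le cF/\varepsilon$.*

The next theorem concerns function values, so the obstruction does not come from the choice of stationarity measure.

**Theorem 3.3 (Strongly convex objectives).** *Let $\psi=\iota_\Theta$ with $\Theta$ closed and convex, and suppose $\operatorname{Hess}\varphi\succeq\mu>0$ on $\Theta$.*

**(i)** *Under (A1), exact projected RGD with restarts finds $\theta$ with $f(\theta)-f^*\le\varepsilon$ in $O(LG\mu^{-3/2}\varepsilon^{-1/2})$ steps.*

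**(ii)** *For $0<\varepsilon\le cG^2/L$, there is a finite family of such problems on a three-dimensional Hadamard manifold, sharing $\varphi$ and $\theta_0$ and satisfying (A1) with $\mu=cL$ and $F=C\varepsilon$, with the following property. Any projection algorithm that achieves $f(\theta)-f^*\le\varepsilon$ with probability at least $1/2$ on a uniformly random member has cost at least $cG/\sqrt{L\varepsilon}$. The manifold has bounded curvature, with $\zeta\le C\frac{G^2}{L\varepsilon}\log\frac{G^2}{L\varepsilon}$.*

The two bounds match when $\mu=cL$. Part (ii) also shows that reducing the error by a constant factor can take $\Omega(\sqrt{\zeta/\log\zeta})$ projections, even at bounded condition number.

**Theorem 3.4 (When the Euclidean rate holds).** *Suppose (A1) holds, except possibly for the gradient bound, and $\varphi$ is $C^\infty$. Assume one of the following.*

**(i)** *$\mathcal M$ is locally symmetric. Put $B=4L$.*

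**(ii)** *$|\sec|\le K$ and $\|\operatorname{grad}\varphi\|\le G$ on $\mathcal M$. Put $B=2L+G\sqrt K$.*

*Then Algorithm 1 with exact steps and $\lambda=1/(5B)$ satisfies*

$$f(\theta_n)\le f(\theta_{n-1})-\frac{|\nabla f|(\theta_n)^2}{15B}.\tag{4}$$

*Hence it reaches an $\varepsilon$-stationary point within $\lceil15BF/\varepsilon^2\rceil$ steps. In the setting of Theorem 3.3, each step divides $f-f^*$ by at least $1+2\mu/(15B)$.*

Appendix A proves Theorems 3.1 and 3.3(i). Appendix B proves the lower bounds, and Appendix C proves Theorem 3.4.

## 4. Applications

### 4.1 Example Manifolds

Theorem 3.4(i) covers spheres, Grassmannians, rotation groups, hyperbolic spaces, positive definite matrices with the affine-invariant metric, and their products. On each of these, $\lceil60LF/\varepsilon^2\rceil$ steps suffice for every closed constraint set, independently of the dimension, the curvature and $G$. Stiefel manifolds fall under Theorem 3.4(ii).

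### 4.2 General Retractions and Block Problems

Suppose a retraction satisfies $d(\operatorname{Rtr}_\theta u,\operatorname{Exp}_\theta u)\le M_2\|u\|^2$. In Theorem 3.1 we have $\|g_n\|\le2G$. Therefore $z_n=\operatorname{Rtr}_{\theta_{n-1}}(-\lambda g_n)$ satisfies (A2) once $L$ is replaced by $L+4M_2G$.

If $\mathcal M$ is a product and $\psi$ is separable, every step of Algorithm 1 splits into parallel block updates. The upper bounds hold with the joint constants $L$ and $G$, with no further dependence on the number of blocks.

### 4.3 The Cost of a Tangential Subproblem

**Corollary 4.1.** *On the manifold of Theorem 3.2, any procedure that always solves (2) with optimality gap at most $\Delta\le cG^2/L$ needs at least $cG/\sqrt{L\Delta}$ metric projections in the worst case.*

*Proof.* Put $\varepsilon=2\sqrt{L\Delta}$. Run (2) until the computed surrogate value is at least $-\Delta$. Every earlier step decreases $\varphi$ by more than $\Delta$, so at most $F/\Delta+1$ subproblems are solved.

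If $\Gamma_{\varepsilon/L}(\theta)>\varepsilon$, the minimum of the surrogate at $\theta$ is below $-\varepsilon^2/(2L)=-2\Delta$. The last base point therefore has $\Gamma_{\varepsilon/L}\le\varepsilon$. Apply Theorem 3.2 and let $F\to\infty$. ∎

### 4.4 Lipschitz Convex Regularizers

Theorem 3.2 also applies to proximal oracles for finite convex regularizers. Take $\psi=2G\,d(\cdot,\Theta_s)$, which is geodesically convex and $2G$-Lipschitz. Its proximal map is determined by one projection, and $f^*$ is unchanged. The slope of $f$ is at least $G$ outside $\Theta_s$, and at least the constrained slope on $\Theta_s$. So $\Omega(LGF\varepsilon^{-3})$ proximal calls are needed.

## 5. Conclusion and Limitations

The curvature-free complexity of constrained Riemannian optimization is of order $LGF\varepsilon^{-3}$, and inexact projected RGD attains it.

Our upper bounds require the Hessian bound on all of $\mathcal M$, whereas [6] needs smoothness only on the feasible set. They also require completeness, which excludes fixed-rank matrices with the embedded metric. We count proximal subproblems and not the work of solving them.

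The manifold in Theorem 3.2 has unbounded curvature, as it must by Theorem 3.4(ii). Under a curvature bound, we locate the slowdown of the linear rate only between $\sqrt{\zeta/\log\zeta}$ and $\zeta$. We do not claim that the dependence on $L/\mu$ in Theorem 3.3(i) is optimal.

## References

[1] Y. Li, L. Balzano, D. Needell, H. Lyu. Convergence and complexity guarantee for inexact first-order Riemannian optimization algorithms. ICML, 2024.

[2] N. Boumal, P.-A. Absil, C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, 2019.

[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[4] S. Chen, S. Ma, A. M.-C. So, T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.*, 2020.

[5] C. Xu, H. Wu. Retraction-based gradient projection methods on Riemannian manifolds. arXiv:2609.30885.

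[6] D. Martínez-Rubio, C. Roux, C. Criscitiello, S. Pokutta. Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186.

[7] R. Bergmann, H. Jasa, P. John, M. Pfeffer. The intrinsic Riemannian proximal gradient method for nonconvex optimization. arXiv:2506.09775.

[8] O. P. Ferreira, M. L. N. Gonçalves, A. M. González, M. S. Louzeiro. Projected gradient method on Hadamard manifolds. arXiv:2609.00540.

[9] L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. NeurIPS, 2021.

[10] C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. arXiv:2111.13263.

[11] C. Criscitiello, N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. arXiv:2306.02959.

[12] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2008.

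[13] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.

[14] R. L. Bishop, B. O'Neill. Manifolds of negative curvature. *Trans. Amer. Math. Soc.*, 1969.

[15] S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces.* Academic Press, 1978.

[16] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

## Appendix A. Convergence Analysis

### A.1 Preliminary Lemmas

Let $\Phi_t$ be the flow of $-\operatorname{grad}\varphi$. By (A1), it exists for all $t\in\mathbb R$ and satisfies

$$\|D\Phi_t\|\le e^{L|t|},\qquad\|\operatorname{grad}\varphi(\Phi_t\theta)\|\le e^{L|t|}\|\operatorname{grad}\varphi(\theta)\|.$$

The *defect* of a $C^1$ curve $\sigma$ is $e_\sigma:=\sigma'+\operatorname{grad}\varphi(\sigma)$. The curve $u\mapsto\Phi_{t-u}(\sigma(u))$ has velocity $D\Phi_{t-u}\,e_\sigma(u)$. Therefore

$$d\big(\sigma(t),\Phi_{t-t'}(\sigma(t'))\big)\le e^{L|t-t'|}\,|t-t'|\,\sup\|e_\sigma\|.\tag{5}$$

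The next lemma takes the place of curvature comparison. Its starting point, identity (8), is the expansion behind De Giorgi's formulation of gradient flows [12].

**Lemma A.1 (Completing the square on any manifold).** *Let $\lambda L\le1/10$ and $z\in\mathcal M$. Put*

$$w=\Phi_{-\lambda}(z),\qquad b=\lambda L\max_{0\le t\le\lambda}\|\operatorname{grad}\varphi(\Phi_tw)\|.$$

*There is a number $c_z$ such that $Q(\theta):=d(\theta,z)^2/(2\lambda)-\varphi(\theta)+c_z$ satisfies, for all $\theta$,*

$$\frac{d(\theta,w)^2}{5\lambda}-7\lambda b^2\ \le\ Q(\theta)\ \le\ \frac{2d(\theta,w)^2}{\lambda}+\lambda b^2.\tag{6}$$

*Moreover, every minimizing geodesic $\sigma:[0,\lambda]\to\mathcal M$ from $\theta$ to $z$ satisfies*

$$\|e_\sigma(0)\|\le3d(\theta,w)/\lambda+6b.\tag{7}$$

*Proof.* Let $k=e^{1/10}$, so that $k^2<1.23$. Set

$$c_z=\varphi(z)+\tfrac12\int_0^\lambda\|\operatorname{grad}\varphi(\Phi_tw)\|^2\,dt.$$

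For any $C^1$ curve $\sigma:[0,\lambda]\to\mathcal M$ from $\theta$ to $z$, expanding $\|e_\sigma\|^2$ gives

$$\tfrac12\int\|\sigma'\|^2=\varphi(\theta)-\varphi(z)+\tfrac12\int\|e_\sigma\|^2-\tfrac12\int\|\operatorname{grad}\varphi(\sigma)\|^2.\tag{8}$$

Let $E=\sup\|e_\sigma\|$. By (5), $d(\sigma(t),\Phi_tw)\le k(\lambda-t)E$. Since $\|\operatorname{grad}\varphi\|$ is $L$-Lipschitz, it follows that

$$\Big|\tfrac12\int\|\sigma'\|^2-\varphi(\theta)+c_z-\tfrac12\int\|e_\sigma\|^2\Big|\le\frac{k\lambda bE}2+\frac{k^2L^2\lambda^3E^2}6\le\lambda\Big(bE+\frac{E^2}{100}\Big).\tag{9}$$

For the upper bound, let $\gamma:[0,\lambda]\to\mathcal M$ be a minimizing geodesic from $\theta$ to $w$, and take $\sigma(t)=\Phi_t(\gamma(t))$. Its defect is $D\Phi_t\,\gamma'$, so $E\le k\,d(\theta,w)/\lambda$. Since $d(\theta,z)^2/(2\lambda)\le\frac12\int\|\sigma'\|^2$, inequality (9) yields

$$Q(\theta)\le\lambda(0.51E^2+bE)\le\lambda(1.01E^2+b^2/2).$$

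This proves the upper bound in (6).

For the lower bound, let $\sigma$ be a minimizing geodesic. Evaluating its constant speed at $t=\lambda$ gives $\|\sigma'\|\le E+b/(\lambda L)$. Also $D_te_\sigma=\operatorname{Hess}\varphi[\sigma']$, so $\|e_\sigma\|$ varies by at most $E/10+b$. Hence $\|e_\sigma\|\ge0.9E-b$ throughout, which implies $\|e_\sigma\|^2\ge0.81E^2-1.8bE$. By (9),

$$Q(\theta)\ge\lambda(0.395E^2-1.9bE)\ge\lambda(E^2/4-7b^2).$$

The lower bound in (6) follows from $d(\theta,w)\le k\lambda E$. Comparing the last display with the upper bound in (6) gives $E^2\le8d(\theta,w)^2/\lambda^2+32b^2$, and this proves (7). ∎

Since $P_z=f+Q-c_z$, the lemma also shows that $P_z$ is coercive and attains its minimum.

**Lemma A.2 (Stationarity certificate).** *If $\theta\in\operatorname{dom}\psi$ and $\sigma:[0,\lambda]\to\mathcal M$ is a minimizing geodesic from $\theta$ to $z$, then*

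$$|\nabla f|(\theta)\le|\nabla P_z|(\theta)+\|e_\sigma(0)\|.$$

*Proof.* Let $\theta'=\operatorname{Exp}_\theta u$. The first variation of energy along $\sigma$ gives

$$\frac{d(\theta',z)^2}{2\lambda}\le\frac{d(\theta,z)^2}{2\lambda}-\langle\sigma'(0),u\rangle+o(\|u\|).$$

This holds even if $\theta$ is in the cut locus of $z$. Thus $f(\theta)-f(\theta')\le P_z(\theta)-P_z(\theta')-\langle e_\sigma(0),u\rangle+o(\|u\|)$. ∎

### A.2 Proofs of the Upper Bounds

**Proof of Theorem 3.1.** Apply Lemma A.1 to $z_n$, and write $w_n,b_n$ for the resulting quantities. Again let $k=e^{1/10}$.

The geodesic $t\mapsto\operatorname{Exp}_{\theta_{n-1}}(-tg_n)$ has speed at most $2G$. Its defect on $[0,\lambda]$ is therefore at most $\delta+2\lambda LG=3\delta$. By (5) and (A2), $d(z_n,\Phi_\lambda\theta_{n-1})\le(3k+1)\lambda\delta$. Consequently

$$d(w_n,\theta_{n-1})\le k(3k+1)\lambda\delta\le5\lambda\delta,\qquad b_n\le k\lambda L(G+5\lambda L\delta)\le1.2\,\delta.$$

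Put $s_n=d(\theta_n,w_n)/\lambda$ and $t_n=\sqrt{\Delta_n/\lambda}$. Combining $P_{z_n}(\theta_n)\le P_{z_n}(\theta_{n-1})+\Delta_n$ with (6) gives

$$f(\theta_n)+\lambda s_n^2/5\le f(\theta_{n-1})+62\lambda\delta^2+\lambda t_n^2.\tag{10}$$

Ekeland's principle [13] states that, for any $a>0$, a $\Delta$-minimizer of a lower semicontinuous function on a complete metric space lies within distance $a$ of a point of slope at most $\Delta/a$. So there is $\hat\theta_n$ with $d(\hat\theta_n,\theta_n)\le\lambda t_n$ and $|\nabla P_{z_n}|(\hat\theta_n)\le t_n$. If $\Delta_n=0$, take $\hat\theta_n=\theta_n$. Lemma A.2 and (7) give

$$|\nabla f|(\hat\theta_n)\le r_n:=3s_n+4t_n+7.2\,\delta.$$

We have $r_n^2\le27s_n^2+48t_n^2+156\delta^2$. Summing (10) and using (A2),

$$\frac1N\sum_{n=1}^Nr_n^2\le\frac{183(F+S)}{N\lambda}+8709\,\delta^2\le0.74\,\varepsilon^2+0.22\,\varepsilon^2.$$

Hence $r_n\le\varepsilon$ for some $n$. For this $n$, $d(\hat\theta_n,\theta_n)\le\lambda t_n\le\lambda\varepsilon/4$. ∎

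With exact subproblems, a good index can be recognized by testing the computable quantity $\|e_\sigma(0)\|$ of Lemma A.2.

**Proof of Theorem 3.3(i).** Strong convexity along geodesics in $\Theta$ gives

$$f(\theta')\ge f(\theta)-|\nabla f|(\theta)\,d(\theta,\theta')+\tfrac\mu2d(\theta,\theta')^2.$$

Therefore

$$f(\theta)-f^*\le|\nabla f|(\theta)^2/(2\mu).\tag{11}$$

In particular, the initial gap is at most $F_0=G^2/(2\mu)$. Given a point with gap at most $F_j=2^{-j}F_0$, apply Theorem 3.1 with accuracy $\sqrt{\mu F_j}\le G$. By (11), the best of $O(LG\mu^{-3/2}F_j^{-1/2})$ iterates has gap at most $F_{j+1}$. Sum this geometric series over all $j$ with $F_j>\varepsilon$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 The Manifold

On the Euclidean plane with coordinates $(X,Y)$, define

$$\beta=X+\log\cosh Y,\qquad I=e^{-X}\sinh Y.$$

The function $\beta$ is convex, with $1\le\|\nabla\beta\|\le\sqrt2$ and $\|\nabla^2\beta\|\le1$. Moreover,

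$$\langle\nabla I,\nabla\beta\rangle=0,\qquad I=e^{-\beta}\sinh Y\cosh Y.\tag{12}$$

By the second identity, any set on which $\beta$ and $I$ are both bounded is itself bounded.

A *profile* is a smooth function $m:\mathbb R\to(0,\frac1{10}]$ with $|m'|\le1$ and with $m=\frac1{10}$ on $\mathcal C:=\mathbb Z+[-\frac18,\frac18]$. For $\Lambda\ge10$, we call $m$ *$\Lambda$-regular* on an interval $J$ if $m\ge1/\Lambda$ on $J$ and $m=1/\Lambda$ on $J\cap(\mathbb Z+[\frac38,\frac58])$. Such profiles exist, and $\Lambda$ may be chosen separately on each interval $[j,j+1]$.

Given a profile, put

$$H(t)=\exp\Big(\int_0^t\frac{2\,du}{m(u)}\Big),\qquad h=H\circ\beta,\qquad\mathcal M=\big(\mathbb R^3,\ dX^2+dY^2+h^2d\xi^2\big).$$

Write $\nu=h\,d\xi$ and $\omega=d\log h=(2/m(\beta))\,d\beta$. We identify one-forms with vectors, and write $\omega^2$ for $\omega\otimes\omega$. Since $H''/H=(4-2m')/m^2$, the quadratic form

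$$W:=h^{-1}\nabla^2h+\|\omega\|^2\nu^2$$

satisfies

$$W\succeq\tfrac12\omega^2+\|\omega\|^2\nu^2,\qquad\|W\|\le13/m(\beta)^2,\qquad1\le\|\omega\|\le3/m(\beta).\tag{13}$$

We use the standard facts on warped products [14]. The manifold $\mathcal M$ is complete. Its curvature operator has eigenvalues $0$ and those of $-h^{-1}\nabla^2h$. It is therefore a Hadamard manifold with $\sec\ge-13/m(\beta)^2$. For a function $u$ on the plane, and for $v_a:=h\cdot(\xi-a)$ with $a$ constant,

$$\operatorname{Hess}u=\nabla^2u+\langle\nabla u,\omega\rangle\nu^2,\qquad dv_a=\nu+v_a\omega,\qquad\operatorname{Hess}v_a=v_aW.\tag{14}$$

The last formula follows from $\operatorname{Hess}h=hW$ and $\operatorname{Hess}\xi=-\omega\otimes d\xi-d\xi\otimes\omega$.

By (12) and (14), the Hessian of a function of $I$ does not depend on the profile. This allows a smooth objective to coexist with arbitrarily large curvature.

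### B.2 Hiding a Convex Tube

**Proposition B.1.** *There is an absolute constant $Z_0$ with the following property. Let $(x,y)$ be orthonormal affine coordinates on the plane, let $D,\ell,\Lambda>0$, and put $Z=\max\{\Lambda,D\}$. Assume:*

**(H1)** *We have $\partial_x\beta\ge0$. There is an affine function $\beta_*(x)$ of slope at least $1$ such that $\beta(x,y)\ge\beta_*(x)$ everywhere and $\beta(x,0)\le\beta_*(x)+\ell/2$ for $0\le x\le D$.*

**(H2)** *We have $m(\beta)\ge1/\Lambda$ on $[-D,D]\times[-1,1]$. The interval $[D/4,D/2]$ contains $n\ge1$ intervals $[x_k,x_k+4\ell]$, with $x_{k+1}\ge x_k+4\ell$, on which $m(\beta_*(x))=1/\Lambda$.*

**(H3)** *$Z\ge Z_0$ and $\Lambda\ell\ge20\log Z$.*

*Then there are compact convex sets $\Theta_s$ with smooth boundary, indexed by $s\in\{\pm1\}^n$, such that:*

**(a)** *$\Theta_s\subset\{|x|\le D,\ |y|\le Z^{-10}D\}$. It contains the point $\theta_0$ with $x=y=\xi=0$, and a point $\theta_s^*$ with $(x,y)=(D,0)$.*

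**(b)** *If $\theta\in\Theta_s$ and $x(\theta)\le D/2$, the unit-speed geodesic from $\theta$ to $\theta_s^*$ has length at least $D/2$. Along it, $x'\ge1/2$ and $|y'|\le Z^{-9}$.*

**(c)** *For uniformly random $s$, a projection algorithm of cost $N$ outputs a point of $\Theta_s\cap\{x>D/2\}$ with probability at most $2(N+1)/n$.*

*Proof.* Put $\eta=Z^{-10}$ and $q=e^{-2\Lambda\ell}\le Z^{-40}$. The hypotheses give $1/Z\le\ell\le D\le Z$. All estimates below hold once $Z_0$ is large enough.

**Step 1: The sets.** Let $\rho_k=1/H(\beta_*(x_k+3\ell))$. Within $[x_k,x_k+4\ell]$, the function $H\circ\beta_*$ grows by a factor of at least $1/q$ over each length $\ell$. Also, (H1) gives $\beta(x,y)\le\beta_*(x_k+2\ell)$ whenever $x\le x_k+\ell$ and $|y|\le\ell/4$. Hence $\rho_{k+1}\le q\rho_k$, and

$$h\rho_k\le q\quad\text{if }x\le x_k+\ell\text{ and }|y|\le\ell/4,\tag{15}$$

$$h\rho_k\ge1/q\quad\text{if }x\ge x_k+4\ell.\tag{16}$$

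Thus a shift of $\xi$ by $\rho_k$ is very short at the start of the $k$th interval and very long after its end.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\xi_s(x)=\sum_{k=1}^ns_k\rho_k\,\chi\Big(\frac{x-x_k}\ell\Big),\qquad v=h\cdot(\xi-\xi_s(x)),$$

$$\Psi_s=y^2+v^2+\eta^2(x^2-D^2),\qquad\Theta_s=\{\Psi_s\le0\}.$$

In the global coordinates $(x,y,v)$, the set $\Theta_s$ is an ellipsoid. On it, $|x|\le D$ and $|y|,|v|\le\eta D\le\min\{1,\ell/4\}$. This proves (a), with $\theta_s^*=(D,0,\xi_s(D))$. By (15), on $\Theta_s$ we also have

$$h|\xi_s'|=O(qZ),\qquad h|\xi_s''|=O(qZ^2).\tag{17}$$

**Step 2: Convexity.** Fix a point of $\Theta_s$ and let $a$ be the value of $\xi_s(x)$ there. Write $v=v_a-h\cdot(\xi_s(x)-a)$. The second term is a function on the plane that vanishes at this point. By (13), (14) and (17), at this point,

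$$dv=\nu+v\omega+O(qZ),\qquad\operatorname{Hess}v=vW+O(qZ^2).$$

It follows that

$$\tfrac12\operatorname{Hess}\Psi_s=dy^2+\eta^2dx^2+(dv)^2+v^2W+(y\omega_y+\eta^2x\omega_x)\nu^2+O(qZ^2).$$

Here $y\omega_y+\eta^2x\omega_x=O(\eta Z^2)$. By (13) and the Cauchy–Schwarz inequality,

$$(dv)^2+v^2W\succeq(dv)^2+\tfrac12(v\omega)^2\succeq\tfrac13(dv-v\omega)^2=\tfrac13\nu^2+O(qZ).$$

Since $qZ^2\le Z^{-38}$ and $\eta^2=Z^{-20}$, the form $\operatorname{Hess}\Psi_s$ is positive definite on $\Theta_s$.

Now consider the pairs of points of the connected set $U=\{\Psi_s<0\}$ whose geodesic stays in $U$. They form a nonempty open subset of $U\times U$. This subset is also closed. Indeed, a limiting geodesic lies in $\Theta_s$, so $\Psi_s$ is convex along it, and $\Psi_s$ is negative at both ends. Thus $U$ is convex, and so is its closure $\Theta_s$.

**Step 3: Proof of (b).** Let $\sigma$ be the geodesic and $T$ its length. Since $x$ is 1-Lipschitz, $T\ge D/2$. Moving first to the axis $\{y=v=0\}$ and then along it shows, by (17), that $T\le6D$.

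Let $u=v_a\circ\sigma$ with $a=\xi_s(D)$. Since $\sigma$ stays in $\Theta_s$, (15) gives $|u|\le\eta D+2q\le2\eta Z$. By (13) and (14), $|u''|=O(\eta Z^3)$. The mean value theorem then gives

$$|u'|\le2\sup|u|/T+T\sup|u''|=O(Z^{-6}).$$

Hence $\nu(\sigma')=u'-u\,\omega(\sigma')=O(Z^{-6})$, and $y''=\omega_y\,\nu(\sigma')^2=O(Z^{-11})$. The same mean value estimate gives $|y'|=O(Z^{-10})$. Finally, $(x')^2=1-O(Z^{-12})$ throughout and $x'$ has positive mean, so $x'\ge1/2$.

**Step 4: A query that makes progress must encode a prefix of $s$.** Put $a_k(s)=\sum_{j\le k}s_j\rho_j$. Let $z\in\mathcal M$ and $\theta=\operatorname{Proj}_{\Theta_s}(z)$. We claim that

$$x(\theta)\ge x_k+4\ell\quad\Longrightarrow\quad|\xi(z)-a_k(s)|\le\rho_k/4.\tag{18}$$

Assume the left side. By (16),

$$|\xi(\theta)-a_k(s)|\le|v|/h+\sum_{j>k}\rho_j\le3q\rho_k.$$

This settles the case $z=\theta$. Otherwise, the geodesic $\sigma$ from $\theta$ to $z$ starts in the direction of $\operatorname{grad}\Psi_s(\theta)$. At $\theta$,

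$$\tfrac12\partial_x\Psi_s=v^2\omega_x-vh\xi_s'+\eta^2x\ge\eta^2D/4-O(\eta DqZ)>0.$$

So $x'>0$ initially. By (14), $x''=\omega_x\,\nu(\sigma')^2\ge0$. Hence $x\ge x_k+4\ell$ along all of $\sigma$. By (13) and (16), $h\|\omega\|\ge1/(q\rho_k)$ along $\sigma$.

The quantity $J=h^2\xi'$ is constant on $\sigma$, because $\partial_\xi$ is a Killing field. If $J=0$, then $\xi(z)=\xi(\theta)$. Otherwise we may use $\xi$ as the parameter of $\sigma$. From $h''=hW(\sigma',\sigma')\ge\|\omega\|^2J^2/h$, we obtain

$$\frac{d^2}{d\xi^2}\Big(\frac1h\Big)=-\frac{h^2h''}{J^2}\le-\frac{(h\|\omega\|)^2}h\le-\frac1{(q\rho_k)^2}\cdot\frac1h.$$

By Sturm comparison, a positive function satisfying $u''\le-A^2u$ exists only on an interval of length at most $\pi/A$. Thus $|\xi(z)-\xi(\theta)|\le\pi q\rho_k$. Since $(3+\pi)q\le1/4$, this proves (18).

**Step 5: Proof of (c).** Say that $z$ *matches* the prefix $(s_1,\dots,s_k)$ if $|\xi(z)-a_k(s)|\le\rho_k/4$. Since $\rho_{j+1}\le q\rho_j$, a point matches at most one prefix of each length. If it matches a prefix, it also matches every initial segment of that prefix. Let $\hat s(z)\in\{\pm1\}^n$ be the longest matched prefix, padded with $+1$'s. This string depends only on $z$.

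Suppose $j$ is the first index at which $\hat s(z)$ and $s$ differ. By (18), $\theta=\operatorname{Proj}_{\Theta_s}(z)$ lies in the open set $\{x<x_j+4\ell\}$. If $s'$ agrees with $s$ in its first $j$ entries, then $\Theta_{s'}$ and $\Theta_s$ coincide in this open set. So $\theta$ is a local minimizer of $d(\cdot,z)$ on $\Theta_{s'}$, and by convexity $\theta=\operatorname{Proj}_{\Theta_{s'}}(z)$.

The projection oracle can therefore be simulated by an oracle that reveals $s$ up to and including its first disagreement with $\hat s(z)$. If there is no disagreement, this oracle reveals all of $s$.

Conditionally on the past answers and the algorithm's randomness, the unrevealed entries of $s$ are independent and uniform. Each query thus reveals at most $\sum_{i\ge0}2^{-i}=2$ new entries in expectation.

Treat the output as query $N+1$. If it lies in $\Theta_s\cap\{x>D/2\}$, then (18) with $k=n$ shows that all $n$ entries have been revealed. Markov's inequality proves (c). ∎

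### B.3 Proof of Theorem 3.2

Fix a profile that, for each integer $\Lambda\ge10$, is $\Lambda$-regular on some interval $J_\Lambda$ of length $10\Lambda$. This fixes the manifold, up to the rescaling at the end of the proof. Let $0<p\le1/10$ and $D\ge16p^2$.

**The objective.** Choose a smooth partition of unity $\pi_j(t)=\pi_0(t-j)$, $j\in\mathbb Z$. We require that $\pi_0$ equals $1$ on $[\frac18,\frac78]$, vanishes outside $[-\frac18,\frac98]$, and is monotone on the two remaining intervals. Fix $\tau\in C_c^\infty(\mathbb R)$ with $\tau(u)=u$ for $|u|\le1$. Define

$$\varphi=\sum_{j\in\mathbb Z}\pi_j(\beta)\big(\tau(e^jI)-jp\big).$$

By (12), the functions $\pi_j(\beta)\tau(e^jI)$ are translates of one compactly supported function on the plane. The remaining sum is a function of $\beta$ with bounded first and second derivatives. So the Euclidean gradient and Hessian of $\varphi$ are bounded.

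By (12) again, $\langle\nabla\varphi,\omega\rangle=0$ unless $\beta\in\mathcal C$, and there $m(\beta)=1/10$. Hence (14) gives

$$\|\operatorname{grad}\varphi\|\le C_0,\qquad\|\operatorname{Hess}\varphi\|\le C_0\qquad\text{on }\mathcal M,$$

with $C_0$ absolute.

In the strip $|Y-p|\le p/100$, we have $0\le\beta-X\le0.01$. There $0.3p\le e^jI\le1.2p$ on the support of $\pi_j(\beta)$, and

$$\partial_X\varphi=-\sum_j\pi_j(\beta)e^jI+\sum_j\pi_j'(\beta)(e^jI-jp).$$

Wherever the second sum is nonzero, it equals $\pi_{j+1}'(\beta)(e^{j+1}I-e^jI-p)$ for some $j$ with $\pi_{j+1}'(\beta)\ge0$. It therefore lies in $[-Cp,0]$. Thus

$$-Cp\le\partial_X\varphi\le-0.3p\qquad\text{for }|Y-p|\le p/100.\tag{19}$$

**The constraints.** Set $\ell=p^2$, $x=X-t_0$, $y=Y-p$ and $\beta_*(x)=t_0+x$. Then (H1) holds, because $0\le\log\cosh Y\le Y^2/2$. Choose an integer $\Lambda\ge D$ large enough for (H3). Choose $t_0$ within distance $1$ of the center of $J_\Lambda$, with $t_0+D/4\in\mathbb Z+\frac38$.

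If $D\le1$, the interval $\beta_*([D/4,D/2])$ lies in one component of $\mathbb Z+[\frac38,\frac58]$. If $D>1$, it contains at least $D/8$ whole components. In both cases (H2) holds with

$$n\ge D/(256p^2).$$

Take the sets of Proposition B.1. Since $Z\ge p^{-2}$, they lie over the strip in (19). By (a) and (19), after enlarging $C_0$,

$$\varphi(\theta_0)-\min_{\Theta_s}\varphi\le C_0pD.$$

By (b) and (19), each $\theta\in\Theta_s$ with $x(\theta)\le D/2$ is the start of a feasible unit-speed geodesic of length at least $D/2$, along which the initial derivative of $\varphi$ is at most

$$-0.15p+C_0Z^{-9}\le-p/10.$$

At all such points, $|\nabla f|\ge\Gamma_r\ge p/10$ for every $r\le D/2$.

**Rescaling.** Multiply distances by $G/L$ and multiply $\varphi$ by $G^2/(C_0L)$. The gradient and Hessian bounds become $G$ and $L$. Choose

$$p=\frac{20C_0\varepsilon}G,\qquad D=\frac{LF}{G^2p}.$$

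We may assume $D\ge16p^2$, since otherwise the asserted bound is negative for small $c$.

The initial gap is now at most $F$. Every feasible point with $x\le D/2$ satisfies $|\nabla f|\ge\Gamma_r\ge2\varepsilon$ for all $r\le F/(40C_0\varepsilon)$. By (c), success with probability $1/2$ requires

$$N+1\ge\frac n4\ge\frac{LF}{1024\,G^2p^3}=c\,\frac{LGF}{\varepsilon^3}.\qquad∎$$

### B.4 Proof of Theorem 3.3(ii)

Let $o$ be the point of the plane with $\tanh Y=1/2$ and $\beta=1/2$. For small $D>0$, choose orthonormal coordinates $(x,y)$ in which $o=(D,0)$ and the $x$-axis points along $\nabla\beta(o)=(1,\frac12)$. Put

$$\beta_*(x)=\tfrac12+\tfrac{\sqrt5}2(x-D),\qquad\ell=D^2,\qquad\Lambda=100D^{-2}\log(1/D).$$

Take a profile that is $\Lambda$-regular on $\mathbb R$.

We have $\partial_x\beta=(2+\tanh Y)/\sqrt5>0$. The function $\beta_*$ is the tangent plane of the convex function $\beta$ at $o$, and $\|\nabla^2\beta\|\le1$. So (H1) holds. For small $D$, (H2) holds with $n=\lfloor1/(16D)\rfloor$, and (H3) holds as well.

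Fix $\tau_1\in C_c^\infty(\mathbb R)$ with $\tau_1(u)=1/u$ near $I(o)>0$, and define

$$\varphi=\pi_0(\beta)\big(\tau_1(I)+\beta/\Lambda\big).$$

Where $\beta\notin\mathcal C$, we have $|\langle\nabla\varphi,\omega\rangle|\le2\|\nabla\beta\|^2/(\Lambda m(\beta))\le4$. As in Section B.3, the gradient and Hessian of $\varphi$ are therefore bounded on $\mathcal M$ by an absolute constant $C_0$.

Over a fixed neighborhood of $o$, (14) gives

$$\operatorname{Hess}\varphi=\frac1I\Big((dX-\coth Y\,dY)^2+\frac{dY^2}{\sinh^2Y}\Big)+\frac{\nabla^2\beta}\Lambda+2\|\nabla\beta\|^2\nu^2\succeq c.$$

For small $D$, this holds on every set $\Theta_s$ of Proposition B.1.

By (12), $\partial_x(1/I)=0$ at $o$. Together with (a), this gives, for $\theta\in\Theta_s$,

$$c(D-x(\theta))^2-CD^3\le\varphi(\theta)-\varphi(\theta_s^*)\le C(D-x(\theta))^2+CD^3.$$

So the initial gap is at most $C_1D^2$, and every feasible point with $x\le D/2$ has gap at least $c_1D^2$, where $c_1,C_1>0$ are absolute.

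Rescale as in Section B.3 and choose $D$ so that $c_1D^2G^2/(C_0L)=2\varepsilon$. Then $\mu\ge cL$ and the initial gap is at most $C\varepsilon$. By (c), the cost is at least

$$n/4-1\ge cG/\sqrt{L\varepsilon}.$$

Finally, $\sec\ge-13\Lambda^2L^2/G^2$, so we may take $\zeta\le1+4\Lambda$. This is the stated bound on $\zeta$. ∎

## Appendix C. Proof of Theorem 3.4

The first lemma shows that a smooth function on a symmetric space can have a large gradient only in nearly flat directions. Related restrictions that curvature places on functions appear in [11].

**Lemma C.1.** *Let $\mathcal M$ be complete and locally symmetric, and let $\|\operatorname{Hess}\varphi\|\le L$ on $\mathcal M$. Then $g=\operatorname{grad}\varphi(\theta)$ satisfies $\|R(\cdot,g)g\|\le16L^2$ at every $\theta$.*

*Proof.* Pass to the universal cover. It is a product of a Euclidean space and irreducible symmetric spaces. The operator $R(\cdot,g)g$ splits along the factors, and restricting $\varphi$ to a factor preserves the Hessian bound. So we may assume that $\mathcal M$ is irreducible and not flat.

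We use two facts from the restricted root decomposition [15], taken relative to a maximal abelian subspace containing $g$.

- The nonzero eigenvalues of $R(\cdot,g)g$ have the form $\pm\langle\alpha,g\rangle^2$, where $\alpha$ is a root regarded as a tangent vector.
- Each root $\alpha$ and any corresponding root vector span a Lie triple system. Hence there is a totally geodesic isometric immersion, tangent to $\alpha$ at $\theta$, of the simply connected complete surface of constant curvature $\pm\|\alpha\|^2$.

Pull $\varphi$ back to this surface. The pullback has Hessian bounded by $L$. Its gradient $\tilde g$ at the base point satisfies $\|\tilde g\|\ge|\langle\alpha,g\rangle|/\|\alpha\|$.

Take a circle through the base point that encloses area $\pi/\|\alpha\|^2$. Its length is at most $\sqrt5\,\pi/\|\alpha\|$. By the Gauss–Bonnet theorem, parallel transport around it is rotation by $\pi$. Integrating the Hessian bound around the circle gives $2\|\tilde g\|\le\sqrt5\,\pi L/\|\alpha\|$. Therefore $|\langle\alpha,g\rangle|\le4L$. ∎

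**Proof of Theorem 3.4.** We use a Hamilton–Jacobi calibration. This classical device is related to the fact that sufficiently small smooth functions are $d^2/2$-convex [16, Ch. 13].

Let $\gamma_\theta(t)=T_t(\theta):=\operatorname{Exp}_\theta(-t\operatorname{grad}\varphi(\theta))$. In both cases of the theorem, $\|R(\cdot,\gamma_\theta')\gamma_\theta'\|\le B^2$. In case (ii) this is immediate. In case (i) it follows from Lemma C.1, since the operator is parallel along $\gamma_\theta$.

**The maps $T_t$ are diffeomorphisms.** Along $\gamma_\theta$, solve

$$A'=A^2+R(\cdot,\gamma_\theta')\gamma_\theta',\qquad A(0)=\operatorname{Hess}\varphi(\theta).$$

We have $\|A(0)\|\le B$, and $\|A'\|\le5B^2$ as long as $\|A\|\le2B$. So the solution exists on $[0,\lambda]$ and satisfies $\|A\|\le2B$ there.

The Jacobi field $J(t)=DT_t[u]$ satisfies $J'=-AJ$. Hence $\|DT_t[u]\|\ge e^{-2Bt}\|u\|$. The metric pulled back by $T_t$ is thus complete, so $T_t$ is a covering map. It is homotopic to the identity, and is therefore a diffeomorphism.

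**The calibration.** Define

$$u_t(T_t\theta)=\varphi(\theta)-\tfrac t2\|\operatorname{grad}\varphi(\theta)\|^2,\qquad V_t(T_t\theta)=-\gamma_\theta'(t).$$

Since $\langle\gamma_\theta',J\rangle$ is affine in $t$, differentiating in $\theta$ gives $\operatorname{grad}u_t=V_t$. The relation $J'=-AJ$ gives $\nabla V_t=A$. Differentiating along $\gamma_\theta$ gives

$$\partial_tu_t=\tfrac12\|V_t\|^2,\qquad\partial_tV_t=\nabla_{V_t}V_t.$$

Let $z=T_\lambda(\theta_{n-1})$, and let $\sigma:[0,\lambda]\to\mathcal M$ be a minimizing geodesic from $\theta_n$ to $z$. Put $e(t)=\sigma'(t)+V_t(\sigma(t))$. Then

$$\frac d{dt}u_t(\sigma(t))=\tfrac12\|e\|^2-\tfrac12\|\sigma'\|^2,\qquad D_te=Ae.$$

The second identity gives $\|e(t)\|\ge\exp(-2Bt)\|e(0)\|$. Since $\frac12\int_0^\lambda\exp(-4Bt)\,dt\ge\lambda/3$, integrating the first identity yields

$$\frac{d(\theta_n,z)^2}{2\lambda}\ge\varphi(\theta_n)-u_\lambda(z)+\frac\lambda3\|e(0)\|^2.$$

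On the other hand,

$$\frac{d(\theta_{n-1},z)^2}{2\lambda}\le\frac\lambda2\|\operatorname{grad}\varphi(\theta_{n-1})\|^2=\varphi(\theta_{n-1})-u_\lambda(z).$$

Combine these two bounds with $P_z(\theta_n)\le P_z(\theta_{n-1})$. Lemma A.2 gives $|\nabla f|(\theta_n)\le\|e(0)\|$, and (4) follows. Summing (4) gives the iteration bound, and combining (4) with (11) gives the linear rate. ∎
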